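\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Minimal Spanning Forests of High Dimensional\\ Random Data Have Infinitely Many Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the segmentation of random data through nearest-neighbor merging, we count the trees of the minimal spanning forest. For Poisson points in $\mathbb{R}^d$ with $d$ large, there are almost surely infinitely many trees, each of density zero. This disproves a conjecture of Aldous and Steele. The same holds on $\mathbb{Z}^d$ for $d\ge 11$ and on sufficiently spread-out lattices for $d\ge7$. On these lattices, a ball of radius $R$ meets $R^{d-6+o(1)}$ trees and each tree has $R^{6+o(1)}$ vertices in it, as predicted by Jackson and Read. The main step shows that a segment grown from a suitable vertex locates the critical connectivity radius $r_c$ by itself: once it has $n$ points, it uses no edge longer than $r_c+n^{-1/2+a}$, where $a>0$ is arbitrarily small.
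\end{abstract}

\tableofcontents

\section{Introduction and Related Works}

An image, or a cloud of data points, can be segmented by joining items that are close to one another. If all pairs within a fixed radius are joined, then small radii leave bounded fragments and large radii produce one dominant background. There is also a standard rule that needs no radius. Every finite segment is joined to its nearest neighbor, and this is repeated for as long as finite segments remain. On an infinite data set, the rule produces the \textit{minimal spanning forest}, whose trees are the segments. The basic question is whether pure noise merges into a single segment or stays split into many.

In \cite{Murphy}, random data are segmented by a connectivity radius, both in the continuum and on a lattice of cells. With high dimensional data as its motivation, that paper asks for the critical radius, the length of a threshold interval around it, and the number of segments. We pursue these questions in the high dimensional space itself, without a projection to the plane. No result of \cite{Murphy} is used.

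In \cite{AS}, Aldous and Steele construct the minimal spanning forest of a Poisson process in $\mathbb{R}^d$ and conjecture that it is a single tree. In \cite{Alexander}, this is proven for $d=2$. For independent edge lengths, the forest is a single tree on $\mathbb{Z}^2$ \cite{CCN,AM} and on two-dimensional slabs \cite{NTW}.

In \cite{NS}, Newman and Stein show that the ground states of a highly disordered spin glass on $\mathbb{Z}^d$ correspond to choices of one sign for each tree. They predict infinitely many trees above dimension $8$. In \cite{JR}, Jackson and Read argue that the dividing dimension is $6$, and that above it the trees are $6$-dimensional. The number of trees is posed as an open problem in \cite{LPS}. Its analogue for uniform spanning forests was settled in \cite{Pemantle}, by means of a random walk description that has no counterpart here. To our knowledge, the minimal spanning forest of $\mathbb{R}^d$ or $\mathbb{Z}^d$ had not been shown to be disconnected for any $d$.

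We prove that there are infinitely many trees whenever $d>6$ and two standard estimates hold at the critical radius. These estimates are known for Poisson points in high dimensions, for $\mathbb{Z}^d$ with $d\ge11$, and for sufficiently spread-out lattices with $d\ge7$. On the lattices we also prove that the trees are $6$-dimensional. In particular, the spin glass of \cite{NS} has uncountably many ground states for $d\ge 11$.

The forest is built from edges slightly longer than the critical radius, so critical estimates do not apply to it directly. The slightly supercritical regime on high dimensional lattices is studied in the recent work \cite{GHL}, which we do not use. Three ideas are borrowed from elsewhere. The bound on contacts between distinct clusters by a difference of two fluctuations is due to Aizenman, Kesten and Newman \cite{AKN}. Its use to exclude large finite supercritical clusters follows Hermon and Hutchcroft \cite{HH}. Repeated trials at the successive exits of an invasion from boxes go back to \cite{CCN}.

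In sec.~(\ref{proc}), we outline the argument. In sec.~(\ref{rgg}), we define the models and state the theorems. In sec.~(\ref{interval}), we bound the radii used by a growing segment. In sec.~(\ref{separation}), we show that distant segments rarely merge. In sec.~(\ref{lattice}), we calculate the exponents on the lattice. Standard estimates are collected in the appendix.

\section{Procedure}
\label{proc}

A segment is explored by \textit{invasion}: starting from one vertex, we repeatedly add the nearest vertex not yet reached. The invasion passes through a sequence of finite critical clusters, joined by edges slightly longer than the critical radius $r_c$. Two vertices lie in different segments if their invasions never meet.

The first task is to show that an invasion with $n$ vertices no longer needs edges above $r=r_c+n^{-1/2+a}$. Mark each vertex with probability $1/n$. If the bound has held so far, then the invaded set is sparse. A sparse set of size $n$ has many more than $\sqrt n$ contacts with marked clusters of radius $r$. On the other hand, an invasion that has avoided all marked clusters has at most about $\sqrt n$ such contacts. Together, these facts make it very unlikely that the invasion runs out of edges of length at most $r$.

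The second task is to keep two invasions apart. An invasion of size $n$ contains about $n^{1/2}$ critical clusters. Passages across a cluster that are much shorter than $n^{1/4}$ form a subcritical branching process, and they cost only a constant factor. A longer passage has an endpoint spread over a volume of about $n^{d/4}$. By conditioning just before the last long passage, we find that two invasions merge at size $n$ with probability at most about
\[
n^{1/2}\cdot n\cdot n^{-d/4}=n^{(6-d)/4}.
\]
This is summable over dyadic $n$ when $d>6$.

\section{Random Geometric Graphs}
\label{rgg}

\subsection{Definitions}

\begin{definition}
In the \textit{continuum model}, the vertices form a Poisson process of unit intensity in $\mathbb{R}^d$. Every pair is an edge, and its \textit{length} is the Euclidean distance. In the \textit{lattice model}, the vertex set is $\mathbb{Z}^d$. The edges are either the nearest-neighbor pairs or all pairs within $\ell^\infty$ distance $L$ (the \textit{spread-out} case). Their \textit{lengths} are independent standard exponential variables.
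\end{definition}

Only the order of the lengths affects the forest, so any other continuous law on the lattice gives the same result. We write $B(x,s)$ for the Euclidean ball, $\br{x}=1+|x|$, and $|S|$ for the cardinality of $S$. Integrals and $\vol$ refer to Lebesgue measure in the continuum and to counting measure on the lattice. When a continuum probability names fixed points as vertices, these points are added to the process.

\begin{definition}
Let $G_r$ be the graph of edges of length at most $r$. The \textit{critical radius} $r_c$ is the infimum of those $r$ for which $G_r$ has an infinite component. Paths and components of $G_{r_c}$ are called \textit{critical paths} and \textit{clusters}. The cluster of $x$ is $\CC(x)$, and $\tau(x)=\PP(x\in\CC(0))$.
\end{definition}

\begin{definition}
The \textit{invasion} from a vertex $z$ starts with $v_1=z$. Given $S_n=\{v_1,\dots,v_n\}$, it takes the shortest edge leaving $S_n$. The length of this edge is $w_n$ and its new endpoint is $v_{n+1}$. Put $I(z)=\bigcup_nS_n$. The \textit{minimal spanning forest} consists of all edges taken by some invasion, and its trees are called \textit{segments}. Let $K(R)$ be the number of segments with a vertex in $B(0,R)$.
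\end{definition}

\subsection{Important Known Results}

We say that condition (H) holds if $d\ge7$ and there are constants $c,C>0$ such that
\begin{equation}
\tau(x)\le C\br{x}^{2-d},\qquad cn^{-1/2}\le\PP(|\CC(0)|\ge n)\le Cn^{-1/2}
\tag{H}
\end{equation}
for all $x$ and all $n\ge1$. In particular, all clusters are then finite. For the exact exponents on the lattice, we also use
\begin{equation}
\PP(0\text{ and }x\text{ are joined in }G_{r_c-\epsilon})\le Ce^{-c\sqrt{\epsilon}\,|x|},\qquad 0<\epsilon<r_c.
\tag{H$'$}
\end{equation}

\begin{theorem}[Known estimates]
Conditions \textup{(H)} and \textup{(H$'$)} hold on the nearest-neighbor lattice for $d\ge11$, and on the spread-out lattice for $d\ge7$ and $L\ge L_0(d)$. Condition \textup{(H)} holds in the continuum for all sufficiently large $d$.
\end{theorem}

On the lattice, the bound on $\tau$ is from \cite{HHS,Hara,FH}, the cluster tail follows by \cite{BA}, and (H$'$) is from \cite{HMS}. In the continuum, the bound on $\tau$ is from \cite{DL}, and the cluster tail follows from \cite{HHLM,CD}.

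\begin{lemma}[{\cite[Sec.~3]{LPS}}]
\label{lps}
If $z$ and $z'$ lie in the same segment, then $I(z)$ and $I(z')$ have finite symmetric difference. In particular, they intersect.
\end{lemma}

This holds on every locally finite graph with distinct edge lengths. In the continuum, the open ball having an invaded edge as a diameter contains no vertex. So the lemma may be applied to the Delaunay graph.

\subsection{The Number of Segments}

\begin{theorem}
\label{main}
In either model, assume \textup{(H)} and let $0<\kappa<(d-6)/4$. Then
\begin{equation}
\label{twopoint}
\PP\big(\text{some segment has vertices in both }B(x,1)\text{ and }B(y,1)\big)\le C\br{x-y}^{-\kappa}.
\end{equation}
Almost surely, every segment has $O(R^{d-\kappa})$ vertices in $B(0,R)$, and $K(R)\ge R^{\kappa}$ for all large $R$. In particular, there are infinitely many segments, each of density zero.
\end{theorem}

\begin{theorem}
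\label{sharp}
In the lattice model, assume \textup{(H)} and \textup{(H$'$)}. Then ineq.~\eqref{twopoint} holds for every $\kappa<d-6$. Almost surely, as $R\to\infty$,
\[
K(R)=R^{d-6+o(1)}\qquad\text{and}\qquad|\mathcal T\cap B(0,R)|=R^{6+o(1)}\quad\text{for every segment }\mathcal T.
\]
\end{theorem}

These are proven in secs.~(\ref{separation}) and (\ref{lattice}). Condition (H) is assumed from now on.

\subsection{Conventions}
\label{conventions}

Fix $0<a<1/(200d^2)$, and put
\[
b=a/100,\qquad \epsilon_n=n^{-1/2+a},\qquad\rho_n=n^{1/4-a}.
\]
Constants $c,C$ may depend on the model and on $a$. A probability is \textit{negligible in $n$} if it is $O(n^{-k})$ for every $k$. Negligible bounds survive a union over the vertices of a region of polynomial volume. In the continuum, this uses the Mecke formula \cite{LP}.

\medskip\noindent\textit{Path counting.} To bound the probability of a self-avoiding path made of prescribed pieces, we fix the vertices where the pieces meet, multiply the weights of the pieces, and integrate over those vertices. This is justified by the BK inequality \cite{Grimmett,MR} and the Mecke formula. A critical piece has weight $\tau$. In the continuum, a Dirac mass $\delta$ is added to allow for a piece with no edge. The weight of an edge with length in $(r_c,r_c+\epsilon]$, for $\epsilon\le1$, is a measure with bounded support and mass at most $C\epsilon$.

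\medskip\noindent\textit{Sweeping.} To find $v_{n+1}$, raise a radius $s$ from $0$ until an edge of length $s$ leaves $S_n$. In the continuum, this sweeps the $s$-neighborhood of $S_n$. On the lattice, attach a half-line to each edge, and regard its part $[0,s]$ as swept for each edge leaving $S_n$. Lack of memory gives two facts.
\begin{enumerate}
\item[(F1)] The measures of the sets newly swept in successive steps are independent standard exponential variables.
\item[(F2)] Stop one or two invasions at stopping times, and condition on what they have seen. In the continuum, the unswept region carries a unit Poisson process. On the lattice, the edges with an endpoint not yet found have independent lengths, each equal to its swept length plus a standard exponential variable.
\end{enumerate}

\section{The Threshold Interval of a Growing Segment}
\label{interval}

\subsection{Definitions}

\begin{definition}
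A vertex is \textit{good} if its invasion satisfies $w_n\le r_c+\epsilon_n$ for all $n\ge1$.
\end{definition}

\begin{definition}
For $\Lambda\ge1$, a bounded set $U$ is \textit{$\Lambda$-sparse} if $\vol(U\cap B(y,s))\le\Lambda s^{9/2}$ for all $y$ and all $s\ge1$.
\end{definition}

If $U$ is $\Lambda$-sparse and $\vol U\ge1$, then summing over dyadic distances and using $d\ge7$ gives
\begin{equation}
\label{potential}
\sup_y\int_U\br{x-y}^{2-d}dx\le C\Lambda,\qquad
\sup_y\int_U\br{x-y}^{4-d}dx\le C\Lambda(\vol U)^{1/3}.
\end{equation}

The goal of this section is the following pair of results. Together, they place a good vertex in every segment.

\begin{proposition}
\label{level}
The probability that $|\CC(z)|\ge n$ and $z$ is not good is negligible in $n$.
\end{proposition}

\begin{proposition}
\label{restart}
Outside an event negligible in $n$, the set $I(x)$ contains a vertex $z\in B(x,n^6)$ with $|\CC(z)|\ge n$.
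\end{proposition}

\subsection{Sparsity Results}

Run the invasion from $x$ until it has $2m$ vertices or is about to take an edge longer than $r_c+\epsilon_m$. Let $P_m(x)$ be the resulting set.

\begin{lemma}
\label{piece}
Outside an event negligible in $m$, we have $|P_m(x)\cap B(y,s)|\le s^{9/2}$ for all $y$ and all $s\ge m^b$.
\end{lemma}

\begin{proof}
Put $r=r_c+\epsilon_m$. On the lattice, $G_r$ is Bernoulli percolation with parameter $O(\epsilon_m)$ above the critical one, and its edges are ordered by independent uniform ranks. In the continuum, shrink space by the factor $r_c/r$. Then $G_r$ becomes the graph of radius $r_c$ on a Poisson process of intensity $1+O(\epsilon_m)$. In both cases, lem.~(\ref{tilt}) compares $G_r$ with the critical graph. By rounding and a union bound, it suffices to fix $y$ and $s$ and show that more than $s^{4.4}$ vertices occur with negligible probability.

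Suppose $s\ge m^{1/(10d^2)}$. The set $P_m(x)$ is found by examining the $G_r$-neighborhoods of at most $2m$ vertices, so the factor in lem.~(\ref{tilt}) is $\exp(Cm^{2a})$. In the critical graph, the same exploration stays inside $\CC(x)$. There, lem.~(\ref{ball}) bounds the probability by $C\exp(-cs^{0.4})$. This suffices, since $s^{0.4}\ge m^{1/(25d^2)}$ and $2a<1/(100d^2)$.

Suppose instead that $m^b\le s<m^{1/(10d^2)}$. The ball $B'=B(y,s^{4d})$ has volume $O(m^{0.4})$, so the factor in lem.~(\ref{tilt}) is bounded for events in $B'$. Consider the components of the critical graph restricted to $B'$. By lem.~(\ref{ball}), outside a negligible event, each has at most $s^{4.2}$ vertices in $B(y,s)$. By (H), the probability that one of them meets $B(y,s)$ and leaves $B(y,s^{4d}/2)$ is at most $Cs^ds^{-2d}\le1/2$. By the BK inequality, outside a negligible event, at most $s^{0.2}$ of them do so. Both statements transfer to $G_r$. They imply that no component of $G_r$ has more than $s^{4.4}$ vertices in $B(y,s)$.
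\end{proof}

Let $A_n$ be the event that the invasion from $z$ has $w_k\le r_c+\epsilon_k$ for all $k<n$.

\begin{lemma}
\label{sparse}
Outside an event negligible in $n$, the event $A_n$ implies $|S_n\cap B(y,s)|\le n^{6b}s^{9/2}$ for all $y$ and all $s\ge1$.
\end{lemma}

\begin{proof}
Let $m\in[n^b,n]$ be a power of two. Let $t$ be the last $k<n$ with $w_k>r_c+\epsilon_m$, or $t=0$ if there is none. On $A_n$, we have $t<m$. Every edge leaving $S_t$ is longer than $r_c+\epsilon_m$, while $w_{t+1},\dots,w_{n-1}$ are not. Hence, $v_{t+1},\dots,v_n$ is an initial part of the invasion from $v_{t+1}$, and
\[
\{v_k:m\le k\le\min(2m,n)\}\subseteq P_m(v_{t+1}).
\]
If $t\ge1$, this inclusion does not depend on the presence of the added point $z$. Apply lem.~(\ref{piece}) to all such $m$ and all starting vertices in $B(z,Cn)$. Each of the $O(\log n)$ displayed sets then has at most $n^{5b}s^{9/2}$ vertices in $B(y,s)$. They cover all but $2n^b$ vertices of $S_n$.
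\end{proof}

\subsection{Contact Results}

In this subsection, $n$ is large, $\epsilon=\epsilon_n$ and $r=r_c+\epsilon$. Each vertex is \textit{marked} independently with probability $1/n$.

We view $G_r$ as a critical graph with \textit{extra} elements. On the lattice, these are the edges with length in $(r_c,r]$. In the continuum, each point is independently declared extra with probability $1-(r_c/r)^d$, which is of order $\epsilon$. The graph $G_r$ on the remaining points is a copy of the critical graph, dilated by $r/r_c\le2$. Within this subsection only, critical paths and clusters refer to that copy.

Let $M_0$ be the probability that a given vertex is joined to a mark by a critical path. By (H), $M_0$ is of order $n^{-1/2}$. Let $M_1$ be the probability that it is joined to a mark by a path of $G_r$ with at most one extra element.

\begin{definition}
Let $U$ be a deterministic compact set, contained in $\mathbb{Z}^d$ in the lattice model. A point $y\in U$ is a \textit{contact} if it is next to a vertex outside $U$ which is joined to a mark by a path of $G_r$ avoiding $U$. Here, \textit{next to} means a lattice neighbor, or within distance $r$ in the continuum. Let $T(U)$ be the volume of the set of contacts. Define \textit{critical contacts} and $T_0(U)$ in the same way, using critical paths.
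\end{definition}

Both $T(U)$ and $T_0(U)$ depend only on the configuration outside $U$.

\begin{lemma}
\label{flux}
If $U$ is $\Lambda$-sparse and $V=\vol U\ge1$, then
\begin{align}
M_0V&\le C\Lambda\,\big(\EE[T_0(U)]+V/n\big),\label{flux0}\\
M_1V&\le C\Lambda\,(1+\epsilon V^{1/3})\big(\EE[T(U)]+V/n\big).\label{flux1}
\end{align}
\end{lemma}

\begin{proof}
Let $u(y)$ be the probability that $y$ is a contact. Take a self-avoiding path from $x\in U$ to a mark, with at most one extra element, and let $y$ be its last vertex in $U$. Either $y$ is marked, or the part after $y$ shows that $y$ is a contact. The part before $y$ consists of one critical piece, or of two joined by an extra element. Path counting and lem.~(\ref{conv}) give
\[
M_1\le u(x)+\frac1n+C\int_U\big(\br{x-y}^{2-d}+\epsilon\br{x-y}^{4-d}\big)\Big(u(y)+\frac1n\Big)dy.
\]
Integrating over $x\in U$ and using ineq.~\eqref{potential} proves ineq.~\eqref{flux1}. The same argument with no extra element proves ineq.~\eqref{flux0}.
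\end{proof}

The next lemma shows that a single extra element improves on $M_0$ by a power of $n$.

\begin{lemma}
\label{gain}
$M_1\ge cn^{-1/2+a/4}$.
\end{lemma}

\begin{proof}
Put $m=n^{1-a/2}$. By (H), for a large constant $A$, the event $m\le|\CC(0)|\le Am$ has probability at least $cm^{-1/2}$. By lem.~(\ref{ball}), this remains true if we also require $|\CC(0)\cap B(y,s)|\le n^bs^4$ for all $y$ and $s\ge1$. Condition on such a cluster. Let $U$ be the cluster itself on the lattice, and its closed $r$-neighborhood in the continuum. Then $U$ is $\Lambda$-sparse with $\Lambda=Cn^b$, and $V=\vol U\ge cmn^{-b}$. The configuration outside $U$ keeps its original law, so ineq.~\eqref{flux0} gives
\[
\EE[T_0(U)]\ge cM_0V/\Lambda\ge cn^{1/2-a/2-2b}\ge2/\epsilon.
\]

Suppose $y$ and $y'$ are both critical contacts, and choose a witnessing path for each. Either the paths are disjoint, or there is a vertex with disjoint critical paths to a mark, to a vertex next to $y$, and to a vertex next to $y'$. By the BK inequality, the covariance of the two contact events is at most $CM_0\br{y-y'}^{4-d}$. By ineq.~\eqref{potential},
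\[
\frac{\operatorname{Var}T_0(U)}{\EE[T_0(U)]^2}\le\frac{C\Lambda^3}{M_0V^{2/3}}\longrightarrow0.
\]
Thus, $T_0(U)\ge1/\epsilon$ with conditional probability at least $1/2$.

Now condition on the whole critical graph and its marks. On the lattice, each critical contact has its own edge to a marked cluster, and these edges are independently extra with probability $1-e^{-\epsilon}$. In the continuum, any extra point falling on a critical contact joins $\CC(0)$ to a marked cluster. In either case, if $T_0(U)\ge1/\epsilon$, such an extra element exists with probability at least $c$. Hence, $M_1\ge cm^{-1/2}$.
\end{proof}

\subsection{Threshold Interval Length}

\begin{proof}
\textit{(Proposition \ref{level})}
If $|\CC(z)|\ge n$, then $w_k\le r_c$ for all $k<n$. By summing over the first time at which goodness fails, it suffices to show that $A_n\cap\{w_n>r\}$ is negligible in $n$, where $r=r_c+\epsilon_n$.

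Run $n-1$ steps of the invasion, and then sweep up to radius $r$ in step $n$, stopping earlier if a vertex is found. Let $U=S_n$ on the lattice, and let $U$ be the swept region in the continuum. Put $\Lambda=n^{a/10}$, and define
\[
F=\{w_n>r,\ U\text{ is }\Lambda\text{-sparse},\ n/2\le\vol U\le2n\}.
\]
On $A_n$, the set $U$ lies within bounded distance of $S_n$. By lem.~(\ref{sparse}) and (F1), it is therefore enough to show that $\PP(F)$ is negligible.

Put $t=n^{1/2+a/10}$ and introduce the marks. Condition on an outcome of the exploration in $F$. By (F2), ineq.~\eqref{flux1} and lem.~(\ref{gain}),
\[
\EE[T(U)]\ge cM_1n/\Lambda-2\ge2t.
\]
Since $T(U)\le2n$, we have $T(U)\ge t$ with probability at least $1/n$. Independently, $S_n$ contains no mark with probability at least $1/4$. Let $W$ be the union of the components of $G_r$ that contain a mark. Since $w_n>r$, the set $S_n$ is a union of components of $G_r$, so it avoids $W$ if it has no mark. Therefore,
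\begin{equation}
\label{trap}
\PP(F)\le4n\,\PP\big(w_n>r,\ S_n\cap W=\emptyset,\ T(U)\ge t\big).
\end{equation}

We bound the right side by measuring the sweep in two ways. By (F1), the total swept measure $X$ is at most a sum of $n$ independent standard exponentials.

Next, condition on $W$, which is found by exploring $G_r$ outward from all marks. In the continuum, the other points form a Poisson process of intensity $1-1/n$ outside the $r$-neighborhood of $W$. Call that neighborhood \textit{forbidden}. On the lattice, edges disjoint from $W$ keep their law, and the edges leaving $W$ have lengths $r$ plus independent standard exponentials. Call the parts $[0,r]$ of the latter edges \textit{forbidden}.

Let $X'$ be the swept measure that is not forbidden. As long as the invasion avoids $W$, the argument for (F1) applies to $X'$ under the conditional law. Thus, on $\{S_n\cap W=\emptyset\}$, the quantity $X'$ is at least a sum of $n-1$ independent exponentials of mean at least $1$.

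On the event in ineq.~\eqref{trap}, we have $X-X'\ge\min(1,r_c)\,t$. Indeed, in the continuum every contact is swept and forbidden. On the lattice, every contact supplies an edge to $W$ that has been swept up to $r$. Hence, one of the two sums deviates from its mean by at least $ct$. This has probability at most $2\exp(-ct^2/n)=2\exp(-cn^{a/5})$, so $\PP(F)$ is negligible.
\end{proof}

\begin{proof}
\textit{(Proposition \ref{restart})}
For a large constant $A$, the event $n\le|\CC(0)|\le An$ has probability at least $cn^{-1/2}$. By translation invariance, with probability at least $cn^{-3/2}$, it occurs with $0$ the lexicographically first vertex of its cluster. So the cluster of $0$, computed inside the half-space $\{y_1\ge0\}$, has at least $n$ vertices with probability at least $cn^{-3/2}$.

For $1\le j\le n^4$, let $Q_j$ be the cube centered at $x$ with half-side $jA'n$, where $A'$ is a large constant. Stop the invasion when it first finds a vertex $v$ outside $Q_j$. We claim that $|\CC(v)|\ge n$ with conditional probability at least $n^{-3}$. By symmetry, suppose $v$ lies beyond the face of $Q_j$ in direction $e_1$. On the lattice, no edge within the half-space $v+\{y_1\ge0\}$ has been swept, which proves the claim.

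In the continuum, put $h=\sqrt{\log n}$. An invaded edge is the diameter of an empty ball. So, outside a negligible event, all invaded edges starting in $B(x,n^6)$ are shorter than $h$, and we abandon the invasion if a longer one is taken. Every swept ball then has radius $w\le h$, has its center in $Q_j$, and does not contain $v$ in its interior. For $k\ge1$, the distance from $v+k(r_c/2)e_1$ to such a ball is at least
\[
\sqrt{w^2+r_c^2/4}-w\ge c/h.
\]
Hence, the balls of radius $c/h$ around these points are unswept, as is the half-space $v+\{y_1>h\}$. With probability at least $(c/h)^{Ch}\ge1/n$, each of the first $\lceil Ch\rceil$ small balls contains a vertex. This gives a critical path from $v$ into that half-space. Search the last ball in the direction $e_1$ until a vertex is found. The half-space beyond this vertex is unexamined, and the claim follows.

The invasion completes $\CC(v)$ before it takes another edge longer than $r_c$. If $A'$ is large, it has therefore decided whether $|\CC(v)|\ge n$ by the time it leaves $Q_{j+1}$. So all $n^4$ trials fail with probability at most $(1-n^{-3})^{n^4}$, plus a negligible term.
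\end{proof}

\section{Separation of Segments}
\label{separation}

\subsection{Definitions}

\begin{definition}
The invasion from $z$ passes through clusters $\CC_0=\CC(z),\CC_1,\dots$, completing each before it starts the next. The \textit{entry} $z_i$ is the first invaded vertex of $\CC_i$. The \textit{age} of $\CC_i$ is $|\CC_0|+\dots+|\CC_{i-1}|$. Among the clusters of age at most $n$, the last is \textit{$n$-current}. The union of the others is the \textit{$n$-past}, which has at most $n$ vertices.
\end{definition}

\begin{definition}
For $i\ge1$, the entry $z_i$ is reached by an edge from an earlier cluster, its \textit{parent}. The chain of parents from $\CC_0$ to $\CC_i$ is the \textit{lineage} of $\CC_i$. A \textit{link} of the lineage consists of a self-avoiding critical path from an entry $z_j$ to a vertex $u\in\CC_j$, followed by the edge from $u$ to the next entry of the lineage. Its \textit{age} $n$ is the age of $\CC_j$. The link is \textit{long} if $|u-z_j|\ge\rho_n$, and \textit{short} otherwise.
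\end{definition}

\begin{definition}
A vertex $z$ is \textit{$(N,\ell)$-tame} if it is good and satisfies the following conditions.
\begin{enumerate}
\item[(T1)] For every $n\ge N$, at most $n^{1/2+2a}$ clusters have age at most $n$.
\item[(T2)] The $N$-past and the entry of the $N$-current cluster lie in $B(z,\ell)$.
\end{enumerate}
\end{definition}

\subsection{Counting Results}

\begin{lemma}
\label{tame}
There is a constant $C_0$ such that the probability that $z$ is good but not $(N,C_0N)$-tame is negligible in $N$.
\end{lemma}

\begin{proof}
The edges taken from a good vertex span bounded distances, which gives (T2). For (T1), when $v_k$ is invaded, reveal all edges at $v_k$ of length at most $r_c+\epsilon_k$. If $z$ is good, every edge taken is revealed in this way. Each entry other than $z$ is first discovered through an edge longer than $r_c$, since otherwise it would lie in the cluster of an earlier invaded vertex. The number of such discoveries at $v_k$ is conditionally dominated by a Poisson variable of mean $C\epsilon_k$. Since $\sum_{k\le n}\epsilon_k\le Cn^{1/2+a}$, a Chernoff bound and a union over $n\ge N$ give (T1).
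\end{proof}

Suppose $z$ is good. In a short link of age $n\ge N$, the length of the final edge exceeds $r_c$ by at most
\begin{equation}
\label{cheap}
\epsilon_n=n^{-a}\rho_n^{-2}\le CN^{-a/2}\br{u-z_j}^{-2-2a}.
\end{equation}
The bound on the right does not refer to the invasion, so it can be used in path counting. Put $f(x)=\br{x}^{-d-2a}$.

\begin{lemma}
\label{short}
Let $N$ be large. Chains of $k$ links satisfying ineq.~\eqref{cheap} and starting at a given vertex have total weight at most $2^{-k}$. Appending such chains, summed over all $k\ge0$, increases each of the following bounds by at most a constant factor: $\br{x}^{-\beta}$ for $0<\beta\le d+2a$, and $(\rho+|x|)^{2-d}$ for $\rho\ge1$.
\end{lemma}

\begin{proof}
By (H), the weight of single links with displacement in $B(x,1)$ is at most $CN^{-a/2}f(x)$. The function $f$ is integrable, and $f*f\le Cf$ by lem.~(\ref{conv}). So the corresponding weight for $k$ links is at most $(CN^{-a/2})^kf(x)$. Sum over $k$ and apply lem.~(\ref{conv}) again.
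\end{proof}

\subsection{The Merging Event}

\begin{proposition}
\label{merge}
Let $N$ be large and $D=|z-z'|\ge N^{1/4}$. The probability that $z$ and $z'$ are both $(N,D/4)$-tame and $I(z)\cap I(z')\ne\emptyset$ is at most $CN^{(6-d)/4+(d+1)a}$.
\end{proposition}

\begin{proof}
On this event, the invasions share a cluster, which has an age in each of them. Choose a common cluster $\CC^*$ for which the larger of its two ages, $n^*$, is least. Then no cluster has age less than $n^*$ in both invasions. In particular, the two lineages of $\CC^*$ share no other cluster. Their links, together with a critical path in $\CC^*$ between its two entries, form a self-avoiding path from $z$ to $z'$.

For a threshold $n\ge N$, each of the two lineages has one of three types. For each type, we specify where to stop the corresponding invasion.
\begin{enumerate}
\item[(i)] The cluster $\CC^*$ lies in the $n$-past. Stop when the $n$-current cluster is complete. The other lineage must end at one of at most $n$ known vertices.
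\item[(ii)] The lineage leaves the $n$-past and avoids the $n$-current cluster. Stop when that cluster is complete. The lineage continues from one of at most $n$ known vertices by an edge of length at most $r_c+\epsilon_n$. The total weight of these edges is at most $Cn\epsilon_n\le Cn^{1/2+2a}$.
\item[(iii)] The lineage includes the $n$-current cluster. Take a union over its index $j$, which has at most $n^{1/2+2a}$ values by (T1), and stop when entry number $j$ is found. Either this cluster is $\CC^*$, or the lineage continues with a link of unrestricted displacement whose edge has length at most $r_c+\epsilon_n$.
\end{enumerate}
If $n<n^*$, the choice of $\CC^*$ ensures that the clusters on the remaining parts of the lineages have been completed by neither stopped invasion, except for $\CC^*$ in type (i). By (F2), path counting then applies to the remaining path, conditionally on both stopped invasions.

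\medskip\noindent\textit{Case 1: one of the lineages has a long link of age greater than $N$.}
Take such a link of greatest age $n$. Then $n<n^*$, and all links of age greater than $n$ in the two lineages are short. By symmetry, suppose the link starts at the entry $z_i$ of the invasion from $z$. Fix $i$, and stop this invasion when $z_i$ is found. This determines $n$. Stop the invasion from $z'$ according to its type for the threshold $n$.

By lem.~(\ref{short}), the weight of the long link and the short links after it, ending at a point $y$, is at most
\[
C\epsilon_n\big(\rho_n+|y-z_i|\big)^{2-d}.
\]
In type (i), we sum this over at most $n$ vertices $y$. In type (ii), we convolve it with the critical path in $\CC^*$ and the short links of the other lineage. In type (iii), there may also be one unrestricted link. By lems.~(\ref{short}) and (\ref{conv}), the three types contribute at most
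\[
C\epsilon_n\Big[n\rho_n^{2-d}+n^{1/2+2a}\big(\rho_n^{4-d}+\epsilon_n\rho_n^{6-d}\big)\Big]\le C\epsilon_n\,n^{(6-d)/4+(d-2)a}.
\]
By (T1), an age $n\in[M,2M)$ requires $i\le(2M)^{1/2+2a}$. Summing over these $i$ gives $CM^{(6-d)/4+(d+1)a}$. The exponent is negative, so summing over $M=N,2N,4N,\dots$ gives the required bound.

\medskip\noindent\textit{Case 2: all links of age greater than $N$ are short.}
Stop both invasions according to their types for the threshold $N$. By (T2), the known vertices at which the remaining path can start and end are at least $D/2$ apart. In particular, the lineages are not both of type (i). If $n^*\le N$, then (T2) forces $\CC^*$ to be $N$-current in both invasions. Both lineages are then of type (iii) and $\CC^*$ is unexplored, so path counting still applies.

If neither lineage has type (i), the path consists of short links, the critical path in $\CC^*$, and at most two unrestricted links. The contribution is at most
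\[
CN^{1+4a}\big(D^{2-d}+\epsilon_ND^{4-d}+\epsilon_N^2D^{6-d}\big).
\]
If one lineage has type (i), there is at most one unrestricted link, and the contribution is at most
\[
CN^{3/2+2a}\big(D^{-d}+\epsilon_ND^{2-d}\big).
\]
In the continuum, these pointwise bounds need one critical piece that contains an edge, so that the convolution has the stated density. A path with no such piece has at least $cD$ edges, each of weight at most $C\epsilon_N$. These paths contribute at most $CN^2e^{-cD}$. Since $D\ge N^{1/4}$, every term in this case is at most $CN^{(6-d)/4+6a}$.
\end{proof}

\begin{proof}
\textit{(Theorem \ref{main})}
Let $D=|x-y|$ be large and put $N=\lfloor D/(8C_0)\rfloor$. Apply props.~(\ref{level}) and (\ref{restart}) with $n=\lfloor D^a\rfloor$, together with lem.~(\ref{tame}). Outside a negligible event, every vertex of $B(x,1)$ lies in the same segment as an $(N,D/8)$-tame vertex $z\in B(x,2D^{6a})$. The same holds near $y$, with a vertex $z'$. If the segments coincide, then $I(z)\cap I(z')\ne\emptyset$ by lem.~(\ref{lps}). Since $|z-z'|\ge D/2$, a union over $z,z'$ and prop.~(\ref{merge}) bound the probability in ineq.~\eqref{twopoint} by
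\begin{equation}
\label{assembled}
CD^{12da}N^{(6-d)/4+(d+1)a}
\end{equation}
plus a negligible term. As $a$ is arbitrarily small, ineq.~\eqref{twopoint} follows.

Use ineq.~\eqref{twopoint} with an exponent $\kappa'\in(\kappa,(d-6)/4)$, and fix a periodic cover of space by unit balls. The segments meeting any one of these balls meet, in expectation, $O(R^{d-\kappa'})$ of the balls covering $B(0,R)$. The expected number of pairs of the latter balls met by a common segment is $O(R^{2d-\kappa'})$. Almost surely, for large $R$, each of them has at most $\log R$ vertices.

Now apply Markov's inequality and the Borel--Cantelli lemma along dyadic $R$. Almost surely, every segment has $O(R^{d-\kappa})$ vertices in $B(0,R)$, and $o(R^{2d-\kappa})$ ordered pairs of vertices of $B(0,R)$ share a segment. The Cauchy--Schwarz inequality then gives $K(R)\ge R^\kappa$ for large $R$.
\end{proof}

\section{Lattice Model: Dimension and Segment Count Calculations}
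\label{lattice}

In this section, we work on the lattice and also assume (H$'$). The exact exponents come from replacing the radius $C_0N$ in lem.~(\ref{tame}) by one close to $N^{1/4}$.

\begin{lemma}
\label{thick}
The probability that $\CC(v)$ leaves $B(v,\ell)$ and has fewer than $\ell^{4-a}$ vertices in that ball is negligible in $\ell$.
\end{lemma}

\begin{proof}
Put $m=\ell^{4-a}$. On this event, an exploration of the component of $v$ within the ball examines at most $Cm$ edges and finds a critical path leaving the ball. Apply lem.~(\ref{tilt}) to compare with the radius $r_c-m^{-1/2}$. By (H$'$), the probability is at most $C\ell^d\exp(-c\ell m^{-1/4})=C\ell^d\exp(-c\ell^{a/4})$.
\end{proof}

\begin{lemma}
\label{diameter}
The probability that $z$ is good but not $(N,N^{1/4+8a})$-tame is negligible in $N$.
\end{lemma}

\begin{proof}
By lem.~(\ref{tame}), only (T2) needs proof. Discard the events of lem.~(\ref{thick}) for all $v\in B(z,C_0N)$ and all integers $\ell\ge N^{a/8}$. Each cluster of the $N$-past has at most $N$ vertices, and therefore diameter at most $CN^{1/4+a}$.

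Consider the lineage of a cluster of age at most $N$. It has at most $N^a+1$ links of age at most $N^a$. A long link of age $n>N^a$ crosses a cluster with at least $n^{1-5a}$ vertices. At most $M^{5a}+1$ such clusters have age in $[M,2M)$, so there are at most $CN^{5a}$ such links. Apply lem.~(\ref{short}) with $N^a$ in place of $N$. Outside a negligible event, no run of $N^a$ consecutive short links of age greater than $N^a$ starts in $B(z,C_0N)$. Hence, the lineage has at most $CN^{6a}$ links, and (T2) holds with radius $CN^{1/4+7a}$.
\end{proof}

\begin{lemma}
\label{count}
For $R=2N^{1/4+8a}$, we have $\EE[K(R)]\le CR^dN^{-3/2+9a}$.
\end{lemma}

\begin{proof}
Put $m=N^{1-6a}$. By (F2), given the invasion up to the entry $z_i$, the size $|\CC_i|$ is stochastically dominated by $|\CC(0)|$. So $\min(|\CC_i|,m)$ has conditional mean at most $C\sqrt m$. Over the first $N^{1/2+2a}$ clusters, these means sum to at most $CN^{1-a}$. A Chernoff bound shows that the truncated sizes sum to more than $N$ with probability at most $\exp(-cN/m)$, which is negligible. The clusters of age at most $N$ have more than $N$ vertices in total. Thus, outside a negligible event, (T1) implies that one of them has at least $m$ vertices.

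Combine this with lem.~(\ref{diameter}), and with props.~(\ref{level}) and (\ref{restart}) for $n=\lfloor N^a\rfloor$. Outside a negligible event, every segment meeting $B(0,R)$ contains a cluster of size at least $m$ that meets $B(0,2R)$. By lem.~(\ref{thick}) and $R^{4-a}\ge m$, we may assume that this cluster has at least $m$ vertices in $B(0,3R)$. The expected number of such clusters is at most
\[
\frac{CR^d}{m}\,\PP(|\CC(0)|\ge m)\le CR^dm^{-3/2}.
\]
Since $K(R)\le CR^d$ always, the negligible events do not affect the bound.
\end{proof}

\begin{proof}
\textit{(Theorem \ref{sharp})}
Repeat the proof of thm.~(\ref{main}), using lem.~(\ref{diameter}) and $N=\lfloor(D/8)^{1/(1/4+8a)}\rfloor$. The bound \eqref{assembled} becomes $CD^{6-d+O(a)}$. Thus, all conclusions of thm.~(\ref{main}) hold for every $\kappa<d-6$. This gives the lower bound on $K(R)$ and the upper bound on $|\mathcal T\cap B(0,R)|$.

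For the other two bounds, fix $\gamma>0$. Taking $a$ small in lem.~(\ref{count}) gives $\EE[K(R)]\le CR^{d-6+\gamma}$. Write $\mathcal T_x$ for the segment of $x$. At most $sK(R)$ vertices $x\in B(0,R)$ satisfy $|\mathcal T_x\cap B(x,2R)|<s$, since each segment contributes fewer than $s$ of them. By translation invariance,
\[
\PP\big(|\mathcal T_0\cap B(0,2R)|<R^{6-2\gamma}\big)\le CR^{6-2\gamma-d}\,\EE[K(R)]\le CR^{-\gamma}.
\]
Likewise, $\PP(K(R)>R^{d-6+2\gamma})\le CR^{-\gamma}$. Apply the Borel--Cantelli lemma along dyadic $R$, and let $\gamma\to0$. The conclusion for $\mathcal T_0$ extends to all segments, because there are countably many vertices.
\end{proof}

\section{Conclusions}

In high dimensions, nearest-neighbor merging does not collapse random data into one background segment. A growing segment approaches the critical radius so quickly that distant segments rarely meet. On the lattices considered, the segments have dimension $6$, and $R^{d-6+o(1)}$ of them meet a ball of radius $R$.

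The argument applies in any dimension $d\ge7$ for which (H) is established. It does not decide the cases $3\le d\le6$. In the continuum, it gives infinitely many segments of density zero, but we have not proven the exact exponents there.

\section{Appendix}

\subsection{Convolutions}

\begin{lemma}
\label{conv}
Let $\alpha,\beta>0$ and $\rho\ge1$.
\begin{enumerate}
\item If $\alpha,\beta<d<\alpha+\beta$, then $\br{\cdot}^{-\alpha}*\br{\cdot}^{-\beta}\le C\br{\cdot}^{d-\alpha-\beta}$.
\item If $\beta>d$ and $\alpha\le\beta$, then $\br{\cdot}^{-\alpha}*\br{\cdot}^{-\beta}\le C\br{\cdot}^{-\alpha}$ and $(\rho+|\cdot|)^{2-d}*\br{\cdot}^{-\beta}\le C(\rho+|\cdot|)^{2-d}$.
\item If $k\in\{2,4\}$, then $(\rho+|\cdot|)^{2-d}*\br{\cdot}^{k-d}\le C\rho^{2+k-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds without $\rho$ are standard \cite[Prop.~1.7]{HHS}. The second bound in part 2 follows because $(\rho+|x|)^{2-d}$ is comparable to $\min(\rho^{2-d},\br{x}^{2-d})$. For part 3, compare sums with integrals. By rearrangement, the convolution is largest at the origin. There, it is at most $C\int_0^\infty(\rho+s)^{2-d}s^{k-1}ds$, which has the stated order since $d>2+k$.
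\end{proof}

\subsection{Probability Measure}

\begin{lemma}
\label{tilt}
Let $\PP$ and $\PP'$ be two Bernoulli product measures, or two homogeneous Poisson processes. Suppose their parameters differ by $\epsilon$ and lie in a fixed compact subset of $(0,1)$, respectively $(0,\infty)$. Let the event $E$ be decided by an adaptive exploration, possibly with independent auxiliary randomness, that examines at most $v$ edges or a region of volume at most $v$. Then
\[
\PP'(E)\le e^{C\epsilon^2v}\,\PP(E)^{1/2}.
\]
\end{lemma}

\begin{proof}
The likelihood ratio of the exploration is a product over its steps. A step examining $s$ new edges, or a new region of volume $s$, contributes a factor with conditional second moment at most $e^{C\epsilon^2s}$. So the ratio has second moment at most $e^{C\epsilon^2v}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Cluster Volume}

On the lattice, the following estimate is due to Aizenman \cite{Aizenman}. We repeat his argument to cover the continuum.

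\begin{lemma}
\label{ball}
For all $x,y$ and all $s,\lambda\ge1$, we have $\PP(|\CC(x)\cap B(y,s)|\ge\lambda s^4)\le Ce^{-c\lambda}$.
\end{lemma}

\begin{proof}
Let $Z=|\CC(x)\cap B(y,s)|$. The tree-graph inequality \cite{AN} follows in both models from the BK inequality, as in sec.~(\ref{conventions}). It bounds the $k$th factorial moment of $Z$ by a sum over at most $2^kk!$ binary trees. Each tree has root $x$, has $k$ leaves in $B(y,s)$, and carries the weight $\delta+\tau$ on every edge.

Put $g(w)=s^d(s+|w-y|)^{2-d}$. By (H) and $2d-4>d$,
\[
(\delta+\tau)*\mathbf 1_{B(y,s)}\le Cg,\qquad(\delta+\tau)*g^2\le Cs^4g.
\]
Integrating from the leaves toward the root, each tree contributes at most $(Cs^4)^k$. Hence, $\EE[(1+cs^{-4})^Z]\le2$ for small $c$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
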